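# CONVEXIFICATION BY ITERATED D.C. DUALITY: CHARACTERIZATION, UNIFORM BOUND AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of a d.c. (difference of convex functions) program depends on the decomposition of its objective, so dualization can be repeated with a new decomposition each time. We determine which programs this process can make convex when auxiliary variables are allowed. A d.c. program on $\mathbb R^n$ with finite optimal value can be made convex if and only if its nonempty strict sublevel sets, taken in the relative interior of the feasible set, are contractible. In that case 200 dualizations in $6n+6$ variables suffice. More generally, two such programs are joined by a chain of duals if and only if these families of sublevel sets are homotopy equivalent through level-preserving maps, and the same bounds hold. The d.c. components are arbitrary proper lower semicontinuous convex functions. These are existence theorems, and the intermediate programs need not attain their infima.

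*Key words.* d.c. programming, d.c. duality, false d.c. programs, hidden convexity, quasiconvexity, sublevel sets, DCA.

## 1. Introduction

We study the relations between three classes of problems:

(1) $\inf\{g(x)-h(x):x\in\mathbb R^n\}$, with $g$ and $h$ convex,

(2) $\inf\{h^*(y)-g^*(y):y\in\mathbb R^n\}$, with $g^*$ and $h^*$ their conjugates,

(3) $\inf\{\varphi(x):x\in\mathbb R^n\}$, with $\varphi$ convex.

Toland [16] and Singer [14] proved that (1) and (2) have the same value. Pham Dinh Tao and Le Thi Hoai An [11, Section 6] call (1) a *false* d.c. program when it belongs to class (3). They asked whether its dual must then be convex and, if not, which pairs $g,h$ have this property. Their aim was to find nonconvex programs that can be solved globally through duality. They also stressed that one objective has many decompositions, with quite different duals. Their regularization techniques [11, Section 5] change the decomposition on both the primal and the dual side.

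Together these observations lead to the following question. *Which programs can be brought into class (3) by repeatedly changing the decomposition and dualizing, and how many dualizations are needed?* Two lines of earlier work bear on it.

(i) *Properties of one dualization.* Moreau [10] showed that convexity is preserved when $h$ is a multiple of $\|\cdot\|^2$. Laude, Themelis and Patrinos [7] identified the dual notions for other kernels, and Wang and Themelis [17, Example 4.22] exhibit a nonconvex function with a convex dual. Zhang [18, Section 3.7] showed that d.c. duality preserves the homotopy type of sublevel sets, along with other Morse-theoretic data. This gives a necessary condition in our question.

(ii) *Hidden convexity.* Here one looks for a nonlinear change of variables that makes the objective convex [3]. Boumal, Criscitiello and Rebjock [2] proved that, after adding one variable, such a change exists for every smooth function on $\mathbb R^n$ satisfying a global Polyak–Łojasiewicz inequality. These changes of variables are not expressed through duality.

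We prove that the topological necessary condition is sufficient, provided that variables constrained to be zero may be added to a program. More generally, the homotopy type of the family of strict sublevel sets is the *only* invariant of iterated duality for programs with finite value. No smoothness, polyhedrality, compactness or nondegeneracy is assumed. Moreover, any finite chain of duals can be replaced by one of length at most 200, whatever the programs and their dimension.

Section 2 states the two main theorems and proves the necessity of the condition. Section 3 treats a single dualization, which is not enough in general. Section 4 contains the main analytic step: minimization over variables in which a function is merely quasiconvex can be simulated by a bounded number of dualizations. Section 5 reduces an arbitrary smooth change of variables to eight such minimizations. Section 6 obtains a change of variables from a homotopy equivalence, following Mazur [8], and completes the proofs. Applications are given in Section 7.

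## 2. Duality and sublevel sets for d.c. programs

Our notation follows [11] and [13]. Thus $\Gamma_o(\mathbb R^n)$ is the set of proper lower semicontinuous convex functions, $\chi_C$ is the indicator function of $C$, ri is the relative interior, and $+\infty-(+\infty)=+\infty$. A function given on a subset is extended by $+\infty$. Smooth means $C^\infty$.

A *d.c. program* is a function $f=g-h$, with $g,h\in\Gamma_o(\mathbb R^n)$, whose infimum is finite. Its feasible set $\operatorname{dom}f=\operatorname{dom}g$ is convex. The program is *convex* if $f$ is a convex function. Two programs $f$ and $\tilde f$ are *dual* if $\tilde f=h^*-g^*$ for some decomposition $f=g-h$. This relation is symmetric and preserves the infimum.

### 2.1. Chains of dual programs

A function of some of the coordinates of $\mathbb R^N$ is identified with the function on $\mathbb R^N$ that equals $+\infty$ unless the other coordinates vanish. This changes neither the feasible points nor their values. It does allow more decompositions, since $h$ has many convex extensions. Dual programs remain dual: extend $g$ by $+\infty$ and let $h$ be independent of the new coordinates.

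A *chain of length $k$ in $\mathbb R^N$* is a sequence $f_0,\dots,f_k$ of d.c. programs on $\mathbb R^N$ in which consecutive terms are dual. Let $d(f,f')$ be the least length of a chain from $f$ to $f'$, over all $N$, or $+\infty$ if there is none. We call $f$ *convexifiable* if $d(f,f')<+\infty$ for some convex program $f'$.

Put
$$\Omega_t(f)=\{x\in\operatorname{ri}\operatorname{dom}f: f(x)<t\},\qquad E(f)=\{(x,t):x\in\Omega_t(f)\}.$$
A *level map* is a continuous map that preserves the coordinate $t$. Two programs have the *same homotopy type* if there are level maps $E(f)\to E(f')$ and $E(f')\to E(f)$ whose two compositions are homotopic to the identities through level maps.

**Theorem 1.** *Let $f$ be a d.c. program on $\mathbb R^n$ with infimum $\alpha$. The following are equivalent.*

(i) *$f$ is convexifiable.*

(ii) *A chain of length at most $200$ in $\mathbb R^{6n+6}$ joins $f$ to a convex program.*

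(iii) *$\Omega_t(f)$ is contractible for every $t>\alpha$.*

**Theorem 2.** *Let $f,f'$ be d.c. programs on $\mathbb R^n$. The following are equivalent.*

(i) *$d(f,f')<+\infty$.*

(ii) *A chain of length at most $200$ in $\mathbb R^{6n+6}$ joins $f$ to $f'$.*

(iii) *$f$ and $f'$ have the same homotopy type.*

**Remark 1.** If $f$ is continuous on its feasible set, then $\Omega_t(f)$ may be replaced by $\{f<t\}$ in Theorem 1. Indeed, fix $x_0\in\operatorname{ri}\operatorname{dom}f$ and a sufficiently small positive continuous function $\varepsilon$ on $\{f<t\}$. The homotopy $x+s\varepsilon(x)(x_0-x)$, $0\le s\le1$, preserves both sets and ends in $\Omega_t(f)$. So the inclusion is a homotopy equivalence.

### 2.2. Invariance of the homotopy type

For individual sublevel sets, see Zhang [18]. We need a form that treats all levels together and allows arbitrary components.

**Proposition 1.** *Dual programs have the same homotopy type.*

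*Proof.* Let $f=g-h$ and $\tilde f=h^*-g^*$. Put $C=\operatorname{ri}\operatorname{dom}g$, $D=\operatorname{ri}\operatorname{dom}h^*$ and
$$\mathcal L(x,y)=g(x)+h^*(y)-\langle x,y\rangle. \tag{4}$$
On $C\times D$ this function is continuous and convex in each variable. The supremum defining a conjugate may be restricted to the relative interior of the domain [13, Corollary 12.2.2]. Hence $\inf_{y\in D}\mathcal L=f$ on $C$ and $\inf_{x\in C}\mathcal L=\tilde f$ on $D$.

The set $R=\{(x,y,t)\in C\times D\times\mathbb R:\mathcal L(x,y)<t\}$ therefore projects onto $E(f)$ with convex fibres. Near each point of $E(f)$, a constant $y$ gives a section. A partition of unity combines these into a continuous global section. Moving along segments in the fibres deforms $R$ onto this section and preserves $t$. The same argument applies to $R\to E(\tilde f)$. □

Let $\omega=\frac12\|\cdot\|^2$. Every program $f=g-h$ has the *regular dual*
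$$\hat f=(h+\omega)^*-(g+\omega)^*,\qquad \nabla\hat f=(I+\partial h)^{-1}-(I+\partial g)^{-1}. \tag{5}$$
By [10], $\hat f$ is finite, $\nabla\hat f$ is Lipschitz, and $\hat f+\omega$ is convex. Proposition 1 shows in particular that $\Omega_t(f)\ne\emptyset$ exactly when $t>\inf f$.

## 3. Convexity under a single dualization

Write $g\succ h$ when $g=h+k$ with $k\in\Gamma_o(\mathbb R^n)$. The following elementary fact identifies the functions $h$ for which the question of [11] has a positive answer for every $g$.

**Proposition 2.** *Let $h\in\Gamma_o(\mathbb R^n)$. The implication $g\succ h\Rightarrow h^*\succ g^*$ holds for all $g\in\Gamma_o(\mathbb R^n)$ if and only if $h^*$ is a polynomial of degree at most two.*

*Proof.* Applied to $g=h+\langle a,\cdot\rangle$, the implication gives $h^*=h^*(\cdot-a)+k_a$ with $k_a\in\Gamma_o(\mathbb R^n)$. Since $a$ is arbitrary, $h^*$ is finite. Also $k_a=-k_{-a}(\cdot-a)$, so $k_a$ is affine. The second distributional derivatives of $h^*$ are thus translation invariant, hence constant.

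Conversely, let $h^*$ be such a polynomial and let $g=h+k\in\Gamma_o(\mathbb R^n)$. The inf-convolution of $h^*$ and $k^*$ is finite, so it equals $g^*$. Then
$$h^*-g^*=\sup_z\{h^*-h^*(\cdot-z)-k^*(z)\}$$
is a finite-valued supremum of affine functions. □

A convex dual also imposes a geometric restriction.

**Proposition 3.** *Let $f$ be finite on $\mathbb R^n$ and have a convex dual in some $\mathbb R^N$. If $f(x)\ge t$, then $f\ge t$ on some half-line of $\mathbb R^n$ starting at $x$.*

*Proof.* Use (4), and let $\pi:\mathbb R^N\to\mathbb R^n$ be the projection. The set $Y=\{\tilde f<t\}$ is convex. Let $y_0$ be a subgradient at $x$ of the restriction of $g$ to $\mathbb R^n$. If $\pi y=y_0$, then $\tilde f(y)=\mathcal L(x,y)\ge t$. So $y_0\notin\pi Y$, and there is $p\ne0$ with $\langle p,y_0-\pi y\rangle\ge0$ on $Y$.

Let $s\ge0$. For $y\in Y$ we have $\mathcal L(x+sp,y)\ge\mathcal L(x,y)\ge t$. For $y\notin Y$ we have $\mathcal L(x+sp,y)\ge\tilde f(y)\ge t$. Hence $f(x+sp)\ge t$. □

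**Example 1.** On $\mathbb C=\mathbb R^2$ let $f(x)=\operatorname{dist}^2(e^{2\pi i|x|^2}x,[1,2])$. Its gradient is locally Lipschitz, so $f$ is d.c. [5]. Its sublevel sets are homeomorphic to convex sets, so Theorem 1 applies. But $f(0)=1$, while $f$ vanishes on a spiral that meets every half-line from $0$. Thus no dual of $f$ is convex.

## 4. Elimination of variables by d.c. duality

### 4.1. Convex elimination

Let $Q\subset\mathbb R^p\times\mathbb R^q$ be a nonempty closed convex set whose projection $Q_0$ on $\mathbb R^p$ is closed. Its points are written $(a,b)$. For a closed ball $V\subset\mathbb R^p$, put $Q_V=Q\cap(V\times\mathbb R^q)$.

We call $L:Q\to\mathbb R$ *convex modulo $a$* if, for every $V$, the function $L+C\|a\|^2$ is convex on $Q_V$ for some $C$. Convexity on a convex set is a local property. By compactness it is therefore enough to check one small ball around each point.

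**Lemma 1.** *Let $L$ be continuous, bounded below and convex modulo $a$. Suppose that $\ell(a)=\inf_bL(a,b)$ is continuous on $Q_0$. Then $L$ and $\ell$ are d.c. programs with a common dual, so $d(L,\ell)\le2$.*

*Proof.* We use a rapidly growing control function, as in [5]. If $\kappa$ is smooth, convex and increasing, the Hessian of $K(a)=\kappa(\|a\|^2)$ is at least $2\kappa'(\|a\|^2)I$. Choose $\kappa'$ so large that $L+K$ is locally convex, hence convex, on $Q$.

Then $G=L+K+\chi_Q$ and $G_0=\ell+K+\chi_{Q_0}$ belong to $\Gamma_o$, and $G^*(y,0)=G_0^*(y)$. As a function of $(a,b)$, $K$ has conjugate $K^*(y)+\chi_{\{0\}}(w)$. So $G-K$ and $G_0-K$ both have the dual $K^*-G_0^*$. □

We shall need a **composition rule**. Let $y:Q_V\to I$, where $I$ is an interval, and suppose that $y+C\|a\|^2$ is convex, with $C\ge0$. Let $\Theta:V\times I\to\mathbb R$ be nondecreasing and $\Lambda$-Lipschitz in its second argument, with $\Theta+C'\|a\|^2$ convex. Then
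$$\Theta(a,y(a,b))+(C'+\Lambda C)\|a\|^2\quad\text{is convex on }Q_V. \tag{6}$$
To see this, let bars denote a convex combination of the values at two points, and put $\Delta=\overline{\|a\|^2}-\|\bar a\|^2$. Since $y(\bar a,\bar b)\le\bar y+C\Delta$,
$$\Theta(\bar a,y(\bar a,\bar b))\le\Theta(\bar a,\bar y)+\Lambda C\Delta\le\overline{\Theta(a,y)}+(C'+\Lambda C)\Delta. \tag{7}$$
For smooth $\Theta$, the Schur complement shows that $C'$ exists whenever $\Theta_{yy}>0$ and both $\Theta_{aa}$ and $\|\Theta_{ay}\|^2/\Theta_{yy}$ are bounded.

**Lemma 2.** *Let $H:Q\to\mathbb R$ be bounded below, and let $H$ and $\eta(a)=\inf_bH(a,b)$ be locally Lipschitz. Suppose that, for every $V$, $H$ is bounded on $Q_V$ and $e^{M_0H}+C\|a\|^2$ is convex on $Q_V$ for some $M_0,C>0$. Then $H$ and $\eta$ are d.c. programs and $d(H,\eta)\le6$. One extra variable is used.*

*Proof.* Choose a smooth positive function $M(a)$ so large that every point has a ball $V$ around it on which $M$ exceeds an admissible exponent $M_0$. Put $\Theta(a,r)=(e^{M(a)r}-1)/M(a)$. For $t\ge\inf H$ define
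$$L(a,b,t)=t+\Theta(a,H(a,b)-t),\qquad L_0(a,t)=t+\Theta(a,\eta(a)-t).$$
Since $\Theta(a,r)\ge r$, with equality at $r=0$,
$$\inf_tL=H,\qquad \inf_bL=L_0,\qquad\inf_tL_0=\eta.$$
We check that Lemma 1 applies to these three minimizations.

• *$L$ is convex modulo $(a,t)$.* On $Q_V$, the function $y=e^{M_0H}$ takes its values in a compact interval of $]0,+\infty[$, and
$$L=t+\big(y^{M(a)/M_0}e^{-M(a)t}-1\big)/M(a).$$
This is a smooth function of $(a,t,y)$ with positive first and second derivatives in $y$. Apply (6).

• *$L$ is convex modulo $(a,b)$.* First, $H$ is locally semiconvex, that is, convex after adding a multiple of $\|(a,b)\|^2$. Indeed, the first inequality of (7) applies to $\log y$. The difference $\log\bar y-\overline{\log y}$ is at most a constant times $\overline{y^2}-\bar y^2$, and $y$ is locally Lipschitz.

When $(a,b)$ stays near a given point, $r=H-t$ stays in a half-line $]-\infty,r_0]$. There $\Theta_r$, $\Theta_{aa}$ and
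$$\|\Theta_{ar}\|^2/\Theta_{rr}=r^2e^{Mr}\|\nabla M\|^2/M$$
are bounded. Apply (6) to $H-t$, with $(a,b)$ as the parameter.

• *$L_0$ is convex modulo $a$.* The function $e^{M_0\eta}+C\|a\|^2$ is a partial infimum of a convex function, hence convex. The preceding argument therefore applies to $\eta$. □

### 4.2. D.c. models of upper semicontinuous functions

Section 5 uses discontinuous functions, which we represent by d.c. programs with one more variable. Let $\mathcal U$ be the class of finite upper semicontinuous functions on the spaces $\mathbb R^p$, $p\ge1$, that are bounded below. Put
$$D_p=\{(a,\lambda)\in\mathbb R^p\times\mathbb R:\|a\|_\infty\le\lambda\}.$$
A *model* of $u\in\mathcal U$ is a locally Lipschitz function $F:D_p\to\mathbb R$ such that

(a) $F(a,\lambda)$ decreases strictly to $u(a)$ as $\lambda\to+\infty$;

(b) on each compact convex subset of $D_p$, $e^{MF}+C\|a\|^2$ is convex for some $M,C>0$.

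By (6), the exponent in (b) can always be increased, at the cost of increasing $C$.

**Lemma 3.** *Any two models $F_0(a,\lambda_0)$ and $F_1(a,\lambda_1)$ of the same function are d.c. programs, and $d(F_0,F_1)\le12$.*

*Proof.* On the set $\|a\|_\infty\le\min(\lambda_0,\lambda_1)$ let
$$H=\max\{F_0(a,\lambda_0),F_1(a,\lambda_1)\}.$$
Let $(a,\lambda_0)$ range over a compact convex subset of $D_p$. By (a), continuity and compactness, there is $\Lambda$ such that $F_1(a,\lambda_1)<F_0(a,\lambda_0)$ on this subset whenever $\lambda_1\ge\Lambda$. So $H=F_0$ for $\lambda_1\ge\Lambda$, and $\inf_{\lambda_1}H=F_0$.

For large $M$ and $C$, property (b) makes $e^{MH}+C\|a\|^2$ convex both where $\lambda_1\le\Lambda+1$ and where $\lambda_1\ge\Lambda$. It is therefore convex on the union, where $H$ is also bounded. Lemma 2 gives $d(H,F_0)\le6$. By symmetry, $d(H,F_1)\le6$. □

### 4.3. Quasiconvex elimination

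Let $U(a,b)\in\mathcal U$ be quasiconvex in $b$. Then $u(a)=\inf_bU(a,b)$ also belongs to $\mathcal U$. In this situation we call $U$ and $u$ *adjacent*.

**Proposition 4.** *Adjacent functions have models $S$ and $F$ with $d(S,F)\le6$.*

We first construct a barrier for the open set $G=\{(a,b,t):U(a,b)<t\}$. The variable $b$ may be absent in the following lemma.

**Lemma 4.** *There is a smooth $\beta:G\to\mathbb R$ with $\beta_{bb}$ positive definite and $\beta_t<0$, such that $\beta(a,b,\cdot)$ maps $]U(a,b),+\infty[$ onto $\mathbb R$.*

*Proof.* The slices $G_{a,t}=\{b:U(a,b)<t\}$ are open and convex, and they increase with $t$. Let $Z$ be the set of triples $(a',t',\ell)$, where $\ell(b)=\langle\xi,b\rangle+\xi_0$ satisfies $\|\xi\|^2+\xi_0^2=1$ and $\ell\le0$ on $G_{a',t'}$. The set $Z$ is closed because $G$ is open. For $j\ge1$ put
$$P_j(a,b,t)=\sup_{(a',t',\ell)\in Z}\{\ell(b)-j\|a-a'\|-j(t-t')^+\}.$$
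Each $P_j$ is finite, Lipschitz and convex in $b$. It is nonincreasing in $t$ and in $j$. By separation, $P_j\ge0$ outside $G$.

At a point of $G$ we have $P_j<0$ for large $j$. Otherwise there are triples $(a_j,t_j,\ell_j)\in Z$ at which the expression in braces is at least $-1/j$. We may replace $t_j$ by $\min(t_j,t)$. A subsequence then converges to some $(a,t,\ell)\in Z$ with $\ell(b)\ge0$. This is impossible, since a nonzero affine function that is nonpositive on an open set is negative there.

By convolution, take smooth functions $\tilde P_j$, convex in $b$ and nonincreasing in $t$, with $|\tilde P_j-P_j|\le1/j$. Let $\theta$ be smooth, convex and nondecreasing, with $\theta=0$ on $]-\infty,-2]$ and $\theta(-1)>0$. Set
$$\beta=\|b\|^2-t+\sum_{j\ge1}\theta(j\tilde P_j).$$
Near each point of $G$ there is $\varepsilon>0$ with $P_j\le-\varepsilon$ for all large $j$, so the sum is locally finite. Thus $\beta$ is smooth, $\beta_{bb}\ge2I$ and $\beta_t\le-1$. Every term of the sum is continuous and nonnegative, and is at least $\theta(-1)$ at $t=U(a,b)$. Hence $\beta\to+\infty$ as $t\downarrow U(a,b)$. □

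*Proof of Proposition 4.* Define $S$ by
$$\beta(a,b,S(a,b,\lambda))=\lambda. \tag{8}$$
Then $S$ is smooth on $\mathbb R^{p+q+1}$, $S_\lambda<0$, and $S\downarrow U$ as $\lambda\to+\infty$.

We apply the classical convexification by an exponential (cf. [4]). Write $c=(b,\lambda)$, and let $\dot c=(\dot b,\dot\lambda)\ne0$ satisfy $S_c\dot c=0$. Then $\dot b\ne0$, and differentiating (8) twice gives
$$S_{cc}[\dot c,\dot c]=-\beta_{bb}[\dot b,\dot b]/\beta_t>0.$$
On a given compact convex set, $S_{cc}+MS_cS_c^T$ is therefore positive definite for large $M$. By the Schur complement, $e^{MS}+C\|a\|^2$ is convex there for large $C$. So the restriction of $S$ to $D_{p+q}$ is a model of $U$.

On $D_p$ put
$$F(a,\lambda)=\min\{S(a,b,\lambda):\|b\|_\infty\le\lambda\}.$$
Writing $b=\lambda b'$ shows that $F$ is locally Lipschitz. It decreases strictly to $u$, and it inherits (b) by partial minimization. Thus $F$ is a model of $u$. Lemma 2, with $(a,\lambda)$ as the parameter, gives $d(S,F)\le6$. □

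## 5. Changes of variables by quasiconvex elimination

**Proposition 5.** *Let $u\in\mathcal U$ be defined on $\mathbb R^m$, and let $\Phi$ be a smooth diffeomorphism of $\mathbb R^m$. There is a sequence $u=u_0,u_1,\dots,u_8=u\circ\Phi^{-1}$ in $\mathcal U$ whose consecutive terms are adjacent. It uses $2m+1$ variables in all.*

The proof rests on three lemmas. Write $u'=u\circ\Phi^{-1}$.

**Lemma 5.** *There is an upper semicontinuous $W:\mathbb R^m\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$, quasiconvex in $x$ and in $z$ separately, such that $W(x,z)\ge\max\{u(x),u'(z)\}$, with equality when $z=\Phi(x)$.*

*Proof.* Let $B(z,r)$ denote the open ball. For $z$ in a bounded set and all sufficiently small $r$, the set $\Phi^{-1}(B(z,r))$ is convex (Polyak [12]). Indeed, the Hessian of $\|\Phi(\cdot)-z\|^2$ is positive definite on a ball of fixed radius around $\Phi^{-1}(z)$, and this ball contains the set.

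Enumerate all triples $(O_i,s_i,\delta_i)$, consisting of a rational open ball and rational numbers $s_i$ and $0<\delta_i\le1$, such that

- $u'<s_i$ on the $\delta_i$-neighbourhood of $O_i$;
- $\Phi^{-1}(B(z,r))$ is convex for $z\in O_i$ and $r\le\delta_i$.

If $u'(z)<t$, upper semicontinuity gives an index with $z\in O_i$ and $s_i<t$.

Choose smooth functions $\gamma_i\ge0$, positive exactly on $O_i$, with $\gamma_i\le2^{-i-1}\delta_i^2$ and $C^2$ norm at most $2^{-i}$. Put
$$\eta_t=\sum_{s_i<t}\gamma_i,\qquad T_t=\{(x,z):\|z-\Phi(x)\|^2<\eta_t(z)\}.$$
These sets are open, and $T_t=\bigcup_{s<t}T_s$. Their slices at fixed $x$ are convex, because $\nabla^2\eta_t\le I$.

If $\eta_t(z)>0$, then $\eta_t(z)\le\delta_i^2$ for some $i$ with $z\in O_i$ and $s_i<t$. So the slices at fixed $z$ are convex too, and $u(x)<t$, $u'(z)<t$ on $T_t$. Finally, $(x,\Phi(x))\in T_t$ whenever $u(x)<t$. Take $W(x,z)=\inf\{t:(x,z)\in T_t\}$, so that $\{W<t\}=T_t$. □

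The function $W$ need not be finite. We can correct this when $\Phi$ preserves large balls.

**Lemma 6.** *Suppose that $\Phi(B_j)=B_j$ for an increasing sequence of open balls covering $\mathbb R^m$. Then there are successively adjacent functions*
$$u(x),\quad v(x,\mu),\quad U(x,z,\mu),\quad v'(z,\mu),\quad u'(z),\qquad\mu\in\mathbb R.$$

*Proof.* Choose $c_j\uparrow+\infty$ with $c_j>\sup_{B_j}u$, and let $\rho(x)=\min\{c_j:x\in B_j\}$. Then $\rho>u$ and $\rho\circ\Phi=\rho$. Each set $\{\rho<t\}$ is empty or an open ball.

Let $v_j$ equal $u$ on $B_j$ and $\rho$ elsewhere, and let $v_j'=v_j\circ\Phi^{-1}$. These functions belong to $\mathcal U$ and decrease to $u$ and $u'$. Apply Lemma 5 to $v_j$ to obtain $W_j$, and put
$$U_j(x,z)=\min\big\{W_j(x,z),\ \max\{c_j,\rho(x),\rho(z)\}\big\}.$$
Then $U_j\in\mathcal U$ and $U_j\ge\max\{v_j(x),v_j'(z)\}$, with equality on the graph of $\Phi$.

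For $t\le c_j$ we have $\{U_j<t\}=\{W_j<t\}$. For $t>c_j$ we have $\{v_j<t\}=\{v_j'<t\}=\{\rho<t\}$, and hence $\{U_j<t\}=\{\rho<t\}\times\{\rho<t\}$. So $U_j$ is separately quasiconvex.

Let $I_1=]-\infty,1]$ and $I_j=[j-1,j]$ for $j\ge2$. Define $U,v,v'$ as the maxima of $U_j,v_j,v_j'$ over the indices with $\mu\in I_j$. They belong to $\mathcal U$, since the cover $(I_j)$ is closed and locally finite. The function $U$ is quasiconvex in $x$ and in $z$ separately, with $\inf_zU=v$ and $\inf_xU=v'$. The functions $v,v'$ are nonincreasing, hence quasiconvex, in $\mu$, with infima $u,u'$. □

The next factorization is a standard device for diffeomorphisms of open manifolds (cf. [9]).

**Lemma 7.** *Every diffeomorphism of $\mathbb R^m$ is a product of two diffeomorphisms, each preserving arbitrarily large balls centred at $0$.*

*Proof.* Reflections preserve these balls, so we may assume that $\Phi$ preserves orientation. There is then a smooth path of diffeomorphisms $\Phi_\tau$ from the identity to $\Phi$: translate so that $\Phi(0)=0$, use $\Phi(\tau x)/\tau$, and join $D\Phi(0)$ to $I$.

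The track of the sphere of radius $r$ under this path is compact, and it leaves every bounded set as $r\to+\infty$. Choose $r_j,s_j\uparrow+\infty$ so that the track for radius $r_j$ lies in $\{s_j<\|x\|<s_{j+1}\}$. Multiply the velocity field of the path by a smooth function equal to $1$ on these tracks and to $0$ on the spheres of radii $s_j$.

The new flow cannot cross the latter spheres, so it exists up to time one. Its time-one map $\Psi$ preserves the balls of radii $s_j$ and agrees with $\Phi$ on the spheres of radii $r_j$. Hence $\Psi^{-1}\Phi$ preserves the balls of radii $r_j$. □

*Proof of Proposition 5.* Apply Lemma 6 to each factor from Lemma 7. The first application passes from the variables $x$ to the variables $z$, and the second returns to $x$. □

## 6. From homotopy equivalence to d.c. duality

### 6.1. Stabilization

Mazur [8] showed that tangentially homotopy equivalent closed manifolds become diffeomorphic after multiplication by a Euclidean space. We prove a level-preserving version for open sets, based on his idea of mutual embeddings.

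**Proposition 6.** *Let $E,E'\subset\mathbb R^n\times\mathbb R$ be open sets that are homotopy equivalent through level maps. Then there is a level diffeomorphism from $X=E\times\mathbb R^{2n}$ onto $X'=E'\times\mathbb R^{2n}$.*

*Proof.* All maps below preserve $t$ and may depend on it, so we omit it from the notation. By smooth approximation [6], we may take the homotopy inverses $\phi:E\to E'$, $\psi:E'\to E$ and the homotopies to be smooth. An *embedding* will mean a level diffeomorphism onto an open subset. The sign $\simeq$ denotes smooth isotopy through embeddings.

*Step 1: mutual embeddings.* Let $\nu(v)=v/\sqrt{1+\|v\|^2}$ on $\mathbb R^n$. For sufficiently small positive smooth functions $\delta,\delta'$, the formulas
$$A(x,v,w)=(\phi(x)+\delta(x)\nu(v),\,x,\,w),$$
$$A'(x',v,w)=(\psi(x')+\delta'(x')\nu(w),\,v,\,x')$$
define embeddings $X\to X'$ and $X'\to X$. The composition $A'A$ has the form
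$$(x,v,w)\mapsto\big(p(x,v)+\varepsilon(x,v)\nu(w),\ x,\ y(x,v)\big), \tag{9}$$
with $y=\phi(x)+\delta(x)\nu(v)$, $p=\psi(y)$ and $\varepsilon=\delta'(y)$.

A map of the form (9) is an embedding whenever $y(x,\cdot)$ is an embedding, $\varepsilon>0$, and the ball $B(p,\varepsilon)$ lies in the corresponding slice of $E$. Indeed, one recovers $x$, $v$ and $w$ in turn. For given $p$, the admissible functions $\varepsilon$ form a convex set.

We may therefore shrink $\varepsilon$, and then deform $p$ to $\psi\phi(x)$ and from there to $x$. Next we make $\varepsilon$ independent of $v$, and deform $y$ linearly to $v$. This gives
$$A'A\simeq(x+w',\,x,\,v),\qquad w'=\varepsilon(x)\nu(w).$$
The linear maps
$$(x,w')\mapsto\big(x+(1-\tau)w',\ (1-\tau)x-\tau w'\big),\qquad0\le\tau\le1,$$
are invertible and keep the first component in the slice of $E$. They lead to $(x,-w',v)$. Deforming $w'$ linearly to $w$ gives the diffeomorphism $J(x,v,w)=(x,-w,v)$. Thus $A'A\simeq J$. By symmetry, $AA'\simeq J'$ for a diffeomorphism $J'$ of $X'$.

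Put $B=J^{-1}A'$. Then $BA\simeq\mathrm{id}$. Also $B\simeq BAA'J'^{-1}\simeq A'J'^{-1}$, so $AB\simeq\mathrm{id}$.

*Step 2: passage to a diffeomorphism.* If $e\simeq\mathrm{id}$ and $K$ is compact, there is a level diffeomorphism $\theta\simeq\mathrm{id}$ equal to $e$ on $K$. To obtain it, cut off the velocity field of the isotopy outside a compact neighbourhood of the track of $K$, and integrate. This field has no $t$-component.

Start with $A_1=A$. Given $A_k\simeq A$ and a compact set $K_k\subset X$, apply this fact to $BA_k$. We get $B_k=\theta^{-1}B\simeq B$ with $B_kA_k=\mathrm{id}$ on $K_k$. In the same way, for a compact set $K_k'\subset X'$, we get $A_{k+1}\simeq A$ with $A_{k+1}B_k=\mathrm{id}$ on $K_k'$.

Choose these compact sets successively so that they increase, their interiors cover $X$ and $X'$, and
$$K_k'\supset A_k(K_k),\qquad K_{k+1}\supset B_k(K_k').$$
Then $A_{k+1}=A_k$ on $K_k$ and $B_{k+1}=B_k$ on $K_k'$. Both sequences are eventually constant on every compact set. Their limits are mutually inverse level diffeomorphisms. □

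### 6.2. Proofs of the main theorems

*Proof of Theorem 2.* The implication (ii) ⇒ (i) is trivial, and (i) ⇒ (iii) follows from Proposition 1.

Assume (iii). The regular duals $\hat f,\hat f'$ then have the same homotopy type. The sets $E=E(\hat f)$ and $E'=E(\hat f')$ are open in $\mathbb R^{n+1}$.

Apply Lemma 4 and (8) to $\hat f$, with $b$ absent. We get a smooth function $S(x,s)$, decreasing in $s$ to $\hat f(x)$, such that $(x,s)\mapsto(x,S(x,s))$ is a diffeomorphism of $\mathbb R^{n+1}$ onto $E$. Put $m=3n+1$ and define
$$u(x,s,v,w)=S(x,s)\quad\text{on }\mathbb R^m.$$
This function is quasiconvex in $(s,v,w)$, so it is adjacent to $\hat f$. Define $u'$ from $\hat f'$ in the same way.

In these coordinates, Proposition 6 gives a diffeomorphism $\Phi$ of $\mathbb R^m$ with $u'\circ\Phi=u$. By Proposition 5, there is a sequence
$$\hat f,\ u_0,\ u_1,\ \dots,\ u_8,\ \hat f'$$
of eleven functions in $\mathcal U$ whose consecutive terms are adjacent.

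Since $\hat f+\omega$ is convex, the function $\hat f(x)+e^{-\lambda}$ on $D_n$ is convex modulo $x$. It is a model of $\hat f$ by (6), and is at distance at most $2$ from $\hat f$ by Lemma 1. The same holds for $\hat f'$.

Proposition 4 gives a pair of models for each of the ten adjacent pairs. Each of the eleven functions now has two models, which Lemma 3 joins. Consequently
$$d(f,f')\le2(1+2)+10\cdot6+11\cdot12=198.$$

It remains to count the variables. Proposition 5 uses $2m+1$ of them, and ends in the variables in which it starts. The models use two further coordinates $\lambda_0,\lambda_1$, switching from one to the other at each use of Lemma 3. Lemma 2 uses one more, which can be reused each time. The total is $2m+4=6n+6$. □

*Proof of Theorem 1.* The implication (ii) ⇒ (i) is trivial. The sets $\Omega_t$ of a convex program are convex, so Proposition 1 gives (i) ⇒ (iii).

Assume (iii). By Theorem 2, it suffices to show that $f$ has the homotopy type of the constant program $\alpha$. For this purpose we may replace $f$ by $\hat f$, so that $f$ is finite and continuous.

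We use the following extension property. Let $P$ be a smooth manifold, possibly with boundary, and let $\tau:P\to\,]\alpha,+\infty[$ be continuous. Then every continuous map $\gamma:\partial P\to\mathbb R^n$ with $f\circ\gamma<\tau$ extends continuously to $P$ with the same inequality.

To prove it, take a locally finite triangulation of $P$. For a simplex $\sigma$, let $t_\sigma>\alpha$ be the minimum of $\tau$ on the union of the closed simplices containing $\sigma$. By continuity, a sufficiently fine triangulation satisfies $\gamma(\sigma)\subset\Omega_{t_\sigma}(f)$ for every $\sigma\subset\partial P$. If $\sigma'$ is a face of $\sigma$, then $t_{\sigma'}\le t_\sigma$. Since each $\Omega_{t_\sigma}(f)$ is contractible, we can extend $\gamma$ by induction on dimension, keeping $\gamma(\sigma)\subset\Omega_{t_\sigma}(f)$. Then $f\circ\gamma<t_\sigma\le\tau$ on $\sigma$.

Taking $P=\,]\alpha,+\infty[$ and $\tau=t$ gives a continuous curve $c$ with $f(c(t))<t$. Next take $P=E(f)\times[0,1]$ and $\tau=t$, with boundary values $x$ and $c(t)$. This gives a level homotopy from the identity to $(x,t)\mapsto(c(t),t)$. Hence $E(f)$ is homotopy equivalent through level maps to $]\alpha,+\infty[$, and so to $\mathbb R^n\times\,]\alpha,+\infty[$. □

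**Comments on Theorems 1 and 2.**

(i) A chain transports approximate solutions. If $\tilde f(y)<t$, some $x$ satisfies $\mathcal L(x,y)<t$, and every such $x$ has $f(x)<t$. Minimizing $\mathcal L(\cdot,y)$ is the convex subproblem of the d.c. algorithm (DCA) of [11]. Given the chain of Theorem 1, an $\varepsilon$-solution of $f$ is thus obtained by approximately solving at most 201 convex programs.

(ii) Models do not attain their infima, so we do not assert that exact solutions are transported. The construction also starts from the homotopies. It is not an algorithm for finding a chain.

(iii) We have not optimized the constant. By Example 1, its best value in Theorem 1 is at least $2$.

## 7. Applications

### 7.1. Programs whose critical points are all global solutions

DCA seeks critical points, that is, points with $\partial g(x)\cap\partial h(x)\ne\emptyset$ [11, Theorem 3]. On a bounded feasible set, a program without nonglobal critical points is a false d.c. program up to duality.

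**Corollary 1.** *Let $g\in\Gamma_o(\mathbb R^n)$ have bounded domain, and let $h$ be finite and convex. If every critical point of $g-h$ is a global minimizer, then at most $200$ dualizations make $g-h$ convex.*

*Proof.* In (5), the map $(I+\partial g)^{-1}$ is bounded. Since $\partial h$ is bounded on bounded sets, $\|(I+\partial h)^{-1}y\|\to+\infty$ as $\|y\|\to+\infty$. Hence $\|\nabla\hat f(y)\|\to+\infty$.

If $\nabla\hat f(y)=0$, the common value $x$ of the two resolvents is critical, and $\hat f(y)=g(x)-h(x)$ is the optimal value $\alpha$. For $t>\alpha$, the gradient is therefore bounded away from zero on $\{\hat f\ge t\}$.

The flow of $-\nabla\hat f$ thus preserves $\Omega_t(\hat f)$ and carries every compact set into it in finite time. A map of a sphere into $\Omega_t(\hat f)$ extends to a map of a ball into $\mathbb R^n$, and the flow moves this extension into $\Omega_t(\hat f)$. So this open set is connected and all its homotopy groups vanish. By Whitehead's theorem it is contractible. Apply Proposition 1 and Theorem 1. □

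### 7.2. Hidden convex programs

**Corollary 2.** *Let $f,f'$ be d.c. programs with $f=f'\circ\Phi$ for a homeomorphism $\Phi:\operatorname{dom}f\to\operatorname{dom}f'$. Then $d(f,f')\le200$.*

*Proof.* By invariance of domain, $\Phi$ maps one relative interior onto the other. So $(x,t)\mapsto(\Phi(x),t)$ is a level homeomorphism from $E(f)$ onto $E(f')$. Apply Theorem 2. □

In particular, if a homeomorphic change of variables turns a d.c. program into a convex program, then duality alone does so too.

### 7.3. Polyhedral d.c. programs

Condition (iii) of Theorem 1 cannot be replaced by an effective test.

**Corollary 3.** *No algorithm decides whether the minimization of a rational concave piecewise affine function over a simplex is convexifiable.*

*Proof.* Let $K$ be a finite simplicial complex on the vertices $1,\dots,n$. On the standard simplex of $\mathbb R^n$ put
$$f(x)=\min\Big\{\frac1n,\ \min_{\sigma\in K}\sum_{i\notin\sigma}x_i\Big\}.$$
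For $t>1/n$, the set $\{f<t\}$ is the whole simplex. For $0<t\le1/n$, it is the union of the relatively open convex sets $\{\sum_{i\notin\sigma}x_i<t\}$. Every point has a coordinate at least $1/n$. So several of these sets meet exactly when the corresponding simplices share a vertex. By the nerve theorem [1], $\{f<t\}$ is homotopy equivalent to $K$.

By Theorem 1 and Remark 1, $f$ is convexifiable if and only if $K$ is contractible. Contractibility of finite complexes is undecidable, as a consequence of a theorem of Novikov [15, Appendix]. □

## Conclusion

With auxiliary variables, iterated d.c. duality preserves the homotopy type of the family of strict sublevel sets and nothing else. The programs of finite value that it makes convex are exactly those whose nonempty sets $\Omega_t$ are contractible, and a fixed number of dualizations always suffices. We have not determined the least such number, nor characterized the programs for which one dualization is enough.
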